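# The Optimal Approximation Factor for Hypothesis Selection with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection, a learner knows $n$ distributions and receives samples from an unknown distribution $P$. It must output a distribution within total variation distance $\alpha\cdot\mathsf{OPT}+\epsilon$ of $P$, where $\mathsf{OPT}$ is the distance from $P$ to the best candidate. Aliakbarpour, Bun, and Smith gave a streaming learner that runs in as little as $O(\log(n/\epsilon))$ bits. Its factor is $\alpha=9$, relative to a supplied upper bound on $\mathsf{OPT}$.

For every fixed $\eta>0$, we obtain the factor $2+\eta$ with an improper output and $3+\eta$ with a proper one. Our learner works over the same range of memory sizes $b$, needs no bound on $\mathsf{OPT}$, and uses $O(n\log(n/\epsilon)/(b\epsilon^2))$ samples.

We also show that memory limits the factor itself. For small $\epsilon$, the best factor attainable with $b$ bits, given a bound on $\mathsf{OPT}$ and any domain-independent number of samples, is $2+\Theta(\sqrt{(\log n)/b})$.

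## 1 Introduction

Let $\mathcal H=\{H_1,\dots,H_n\}$ be a known class of distributions on a domain $\mathcal X$, and let $P$ be an unknown distribution that we can sample. *Hypothesis selection* asks for an estimate of $P$ whose error is at most a constant multiple of $\mathsf{OPT}:=\min_i\|P-H_i\|_{\mathrm{TV}}$, plus $\epsilon$. When the sample size may not depend on $\mathcal X$, the best constant is $3$ for *proper* learners, which output a member of $\mathcal H$. It is $2$ for unrestricted learners [Yat85, CDSS14, BKM19].

Aliakbarpour, Bun, and Smith [ABS23] studied learners that read the samples in a stream and retain only $b$ bits. Their main theorem covers $\Theta(\log(n/\epsilon))\le b\le n$. Given $\Gamma\ge\mathsf{OPT}$, it finds a hypothesis with error $9\Gamma+\epsilon$ from
$$O\Big(\frac{n\log n}{b\,\epsilon^2}\log\frac1\epsilon\Big)$$
samples, with $\log(1/\epsilon)$ replaced by $\log((\log n)/\epsilon)$ when $b\ge n/\log\log n$. The dependence on $n/b$ is nearly optimal [Sha14].

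This paper concerns the approximation factor: how small can it be with $b$ bits? We show that logarithmic memory suffices for every constant above $2$, and we determine the rate at which more memory brings the factor down to $2$.

### 1.1 Main result

As in [ABS23], the learner makes one pass over i.i.d. samples from $P$. It examines the current sample $x$ only through *PDF comparisons*, which ask whether $H_i(x)<H_j(x)$. Its memory is the number of bits that it carries from one sample to the next. Each update may be any randomized computation using the known class $\mathcal H$. The final memory state determines the output.

**Definition 1.1.** *An $(\alpha,\epsilon,\delta)$-learner for $\mathcal H$ outputs, for every $P$, a distribution $Q$ such that $\|Q-P\|_{\mathrm{TV}}\le\alpha\,\mathsf{OPT}+\epsilon$ with probability at least $1-\delta$. It is proper if $Q\in\mathcal H$. A learner with promise receives a number $\Gamma\ge\mathsf{OPT}$ and need only achieve error $\alpha\Gamma+\epsilon$.*

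**Main theorem:** Our first result lowers the factor $9$ and removes the promise, without increasing the order of the memory or of the sample size.

**Theorem 1.** *There is a constant $C$ such that the following holds. Let $\mathcal H$ be any class of $n\ge2$ distributions, let $0<\epsilon\le\eta\le1$, and suppose that*
$$C\,\frac{\log(2/\eta)}{\eta^2}\,\log\frac n\epsilon\ \le\ b\ \le\ n .$$
*Then $\mathcal H$ has a $(2+\eta,\epsilon,0.1)$-learner and a proper $(3+\eta,\epsilon,0.1)$-learner, both without promise, that use $b$ bits and*
$$O\Big(\frac{\log^2(2/\eta)}{\eta^3}\cdot\frac{n\log(n/\epsilon)}{b\,\epsilon^2}\Big)$$
*samples.*

The growth of the memory with $1/\eta^2$ is necessary, and additional samples cannot compensate for it.

**Theorem 2.** *Let $\eta\le1/100$, $0<\epsilon\le\eta^2$, and $n\ge\eta^{-3}$. For every $s$ there is a class of $n$ distributions for which every $(2+\eta,\epsilon,0.1)$-learner with promise that takes at most $s$ samples uses $\Omega(\eta^{-2}\log n)$ bits. This holds even if the learner sees each sample in full.*

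Taking $\eta=\sqrt\epsilon$ shows that the exact factor $2$ requires $\Omega((\log n)/\epsilon)$ bits when $n^{-2/3}\le\epsilon\le10^{-4}$. It is therefore unattainable with $O(\log(n/\epsilon))$ bits.

For $\epsilon\ge1/\mathrm{poly}(n)$, Theorem 1 meets the lower bound up to a factor $O(\log(2/\eta))$. A promise and more samples remove this factor.

**Theorem 3.** *For all $\epsilon,\eta\in(0,1]$, every class of $n\ge2$ distributions has a $(2+\eta,\epsilon,0.1)$-learner with promise that uses $O(\eta^{-2}\log n+\log(1/\epsilon))$ bits and $n^{O(1/\eta^2)}/\epsilon^2$ samples.*

Let $\alpha^*(n,b)$ be the infimum of those $\alpha$ for which all classes of $n$ distributions have $b$-bit $(\alpha,1/n,0.1)$-learners with promise, with a common finite sample bound. Applying Theorems 2 and 3 with $\eta$ a small and a large multiple of $\sqrt{(\log n)/b}$ gives the following.

**Corollary 4.** *There is a constant $C$ such that, for large $n$ and $C\log n\le b\le\sqrt n$,*
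$$\alpha^*(n,b)=2+\Theta\Big(\sqrt{\frac{\log n}{b}}\Big).$$

**Remark 5.** *Our learners access the samples as in [ABS23], but they use more information about the known class. That paper needs only the masses of the Scheffé sets $\{x:H_i(x)<H_j(x)\}$. We use the $H_i$-masses of the cells of the partition that these sets generate. We do not claim efficient running time, or that the sample bound in Theorem 1 is optimal.*

### 1.2 Overview of the key ideas

Let $H^*$ be a best hypothesis. As in [BKM19], it is enough to find a $Q$ that is about as close to $H^*$ as $P$ is.

**Fitting under an envelope:** We start from a base hypothesis $B$ and correct it by gradient steps. Each step is recorded as one index, so the number of steps governs the memory. The difficulty is to choose the size of the correction at each domain point. If we use the average of all $n$ functions $|H_i-B|$ as a guide, the resulting bound on the number of steps has a factor $\log n$, and the memory becomes $\log^2n$. We instead confine the correction to an *envelope* built from $O(1/\eta^2)$ hypotheses. The number of steps is then independent of $n$.

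**Growing the envelope:** If the resulting fit is poor, then $H^*-B$ and $P-B$ overlap substantially outside the envelope. This overlap cannot be estimated from a domain-independent number of samples. Nevertheless, our *covering ladder* finds $O(1/\eta)$ hypotheses that cover a comparable new part of $|P-B|$ with constant probability. We add them to the envelope. The covered mass never decreases and is at most $\|P-B\|_1$, so the fit at a random iteration is good.

**The lower bound:** We hide $H^*$ among $m\approx1/\eta^2$ hypotheses that the samples cannot tell apart. A successful output must be unusually close to most of them, yet no distribution is that close to more than $O(m)$ hypotheses. The output therefore reveals much of an $m$-element subset of $[n]$.

### 1.3 Related work

The closest work is [ABS23]. Besides its main theorem, it gives factor $3$ with promise at larger sample cost, and factor $11$ without promise. Its random ladder tournament, including the device of returning the state at a random time, is the starting point of Section 3.

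Without memory constraints, factor $3$ goes back to Yatracos [Yat85]; see also [DL01]. Bousquet, Kane, and Moran [BKM19] obtained factor $2$, and [BBK+21] made its sample complexity nearly optimal. Fast proper algorithms appear in [ABS24, AACS26, Zou26]. Aamand et al. [AAC+26] and Kale, Shaeiri, and Talwar [KST26] recently achieved factor $2$ with optimal sample complexity, in time nearly linear in $n$. Both maintain a weight for every hypothesis.

We borrow several techniques:

- Storing an iterate as a list of updates appears in [SVW16, Fel17].
- The $\sinh$ parametrization is that of two-sided exponentiated gradient [KW97, GHS20].
- Our credits are a version of the budgets of Assadi and Wang [AW20].
- The second phase of the covering ladder combines the symmetry argument for stable lotteries [CJMW20] with Clarkson's reweighting [Cla95].
- Theorem 2 uses hidden perturbations in the manner of [CDSS14, BKM19].
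- Theorem 3 combines a core-set argument in the style of [BHI02] with the minimax tests of [BKM19].

## 2 Preliminaries

### 2.1 Notation

For functions on a finite set $\Omega$, write $\|f\|=\sum_x|f(x)|$, $\langle f,g\rangle=\sum_xf(x)g(x)$, $f(E)=\sum_{x\in E}f(x)$, and $f_+=\max(f,0)$. Thus $\|\cdot\|=2\|\cdot\|_{\mathrm{TV}}$ on differences of distributions. We fix a best hypothesis $H^*=H_{i^*}$.

A *word* is $\lceil\log_2(n/\epsilon)\rceil$ bits. Our algorithms store only integers. Real numbers and functions are recomputed from these integers and $\mathcal H$ when needed.

We use the gambler's ruin bound. If a walk starts at $1$, has steps $\pm1$, and always moves up with conditional probability at least $\pi>1/2$, then it reaches $0$ with probability at most $(1-\pi)/\pi$.

### 2.2 Basic tools

#### 2.2.1 Reduction to a finite domain

Partition $\mathcal X$ into nonempty *cells* according to the outcomes of all PDF comparisons, and let $\Omega$ be the finite set of cells. The learner can identify the cell of each sample. Write $\bar P,\bar H_i$ for the induced distributions on $\Omega$. Then $\|\bar P-\bar H^*\|_{\mathrm{TV}}\le\mathsf{OPT}$.

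**Lemma 2.1.** *Every distribution $Q$ on $\Omega$ has a lift $Q'$ on $\mathcal X$ such that $\|Q'-H_i\|_{\mathrm{TV}}=\|Q-\bar H_i\|_{\mathrm{TV}}$ for all $i$.*

*Proof.* On a cell $\omega$, the densities have a fixed order $0\le H_{(1)}\le\dots\le H_{(n)}$. If $Q(\omega)\le H_{(n)}(\omega)$, let $Q'$ on $\omega$ be a convex combination of two consecutive terms of this chain that has mass $Q(\omega)$. Otherwise, take $H_{(n)}$ and add the missing mass at a point of $\omega$. Each $Q'-H_i$ then has a single sign on every cell, so merging the points of a cell preserves its norm. $\square$

Except in Section 5, we work on $\Omega$ and drop the bars.

#### 2.2.2 Estimating many quantities at once

A *round of accuracy $\xi$* reads $\lceil\xi^{-2}\rceil$ fresh samples. For each function $g:\Omega\to[-1,1]$ in a list fixed before the round, it keeps a counter. On sample $x$, it adds to this counter a random sign with mean $g(x)$. For any known function $R$, this gives an unbiased estimate of $\langle P-R,g\rangle$ with variance at most $\xi^2$.

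#### 2.2.3 Searching for a large value

**Lemma 2.2.** *Let $v_j=\langle P-R,g_j\rangle$ for known $R$ and known $g_1,\dots,g_N:\Omega\to[-1,1]$. Let $1\le t\le N$, $\tau>0$, and $0<\delta\le1/2$. There is a procedure SEARCH that, with probability at least $1-\delta$, either returns a $j$ with $v_j\ge\tau$ or correctly reports that all $v_j<6\tau$. It stores $O(t)$ indices and counters, and takes $O((N/t+\log(N/\delta))\log(1/\delta))$ rounds of accuracy $\tau/3$.*

*Proof.* Split the indices into $t$ intervals of length at most $m=\lceil N/t\rceil$. A *trial* processes all intervals in parallel for $10m$ rounds. Each interval holds one index at a time, with initial credit $1$. The credit rises by one if the estimate of the held value is at least $4\tau$, and otherwise falls by one. At credit $0$ the interval moves to its next index, or retires if none remains.

Record the indices held in a uniformly random round. Re-estimate their values to within $\tau/2$, and return any whose new estimate is at least $3\tau/2$. If $\lceil3\ln(2/\delta)\rceil$ trials return nothing, report that all values are below $6\tau$.

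By Hoeffding's inequality, $O(\log(N/\delta))$ rounds per trial make all re-estimates accurate with probability $1-\delta/2$. In that case a returned index has $v_j\ge\tau$, and any trial that records a value above $2\tau$ returns an index.

Suppose an interval contains a value of at least $6\tau$. By Chebyshev's inequality, an estimate errs by $2\tau$ or more with probability at most $0.05$. The interval therefore avoids retirement with probability at least $18/19$. When it does, its falls exceed its rises by at most $m$, so it has at least $4.5m$ rises. The expected number of rises thus exceeds $4.2m$.

Rounds that hold a value of at most $2\tau$ contribute at most $0.5m$ expected rises. Hence each trial records a value above $2\tau$ with probability at least $1/3$, and all trials fail to do so with probability at most $\delta/2$. $\square$

## 3 The covering ladder

This section gives the procedure that enlarges the envelope. Its input consists of known functions $e_1,\dots,e_N\ge0$ with $\|e_j\|\le1$, together with a *residual* $r=\sigma\cdot(P-R)$. Here $R$ and $\sigma:\Omega\to\{-1,0,1\}$ are known, so a round can estimate $r(E)$ for any set $E$. Let $k$ be a positive multiple of $4$, and let $k\le t\le N$.

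---

**Algorithm 1: COVER.** All rounds have accuracy $\xi$.

*Phase 1.* Run $\lfloor t/k\rfloor$ ladders in parallel on the same samples. A ladder is a list ordered by arrival time. It starts empty and has a supply of $M=\lceil N/\lfloor t/k\rfloor\rceil$ arrivals, each an independent uniform index in $[N]$ drawn when needed. Each ladder repeats the following steps.

1. Append arrivals, each with credit $1$, until the list has $k$ members. Stop if the supply runs out first.
2. With the list equal to $(j_1,\dots,j_k)$, use one round to estimate $r(E_u)$ for each position $u$, where
$$E_u=\{x:\ e_{j_u}>0,\quad e_{j_u}>k^2e_{j_v}\ \text{for all }v<u,\quad e_{j_v}\le k^2e_{j_u}\ \text{for all }v>u\}.$$
3. The $k/4$ members with the largest estimates gain one credit, and the others lose one. Remove the members with credit $0$.

The *predecessors* of an arrival are the members present just before it is appended. Let $F_1$ be the set of predecessors of one arrival, chosen uniformly in advance among those of all ladders. Let $V$ be the set of indices remaining at the end.

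*Phase 2.* Give each index in $V$ weight $1$. Repeat the following $Z=\lceil10\log_2t\rceil$ times.

4. Draw $k$ independent indices from $V$ in proportion to their weights, and call the set drawn $F'$. Use one round to estimate $r(\{e_j>\max_{l\in F'}e_l\})$ for every $j\in V$.
5. Double the weight of each $j$ such that the indices with estimates at least that of $j$ carry at most a tenth of the total weight.

Let $F_2$ be the set $F'$ of a uniformly random repetition, or $\emptyset$ if $V=\emptyset$. Output $F_1\cup F_2$.

---

For the analysis, fix an index $j^*$ and a number $a>0$. The algorithm knows neither. Put $e^*=e_{j^*}$ and define
$$G=\sum_{x:\,e^*(x)>0}\min(ae^*,r),\qquad \mathrm{cov}(F)=\sum_x\min\Big(k^2a\sum_{j\in F}e_j,\ r_+\Big),\qquad \Lambda=\frac{\|r\|+a}{k}+\xi .$$

**Lemma 3.1.** *COVER stores $O(t)$ indices and counters, takes $O(N/t+\log t)$ rounds, and outputs a set $F$ of at most $2k$ indices. If $G\ge1000\Lambda$, then $\mathrm{cov}(F)\ge G/2$ with probability at least $1/60$.*

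*Proof.* A ladder receives $M$ credits from its arrivals and loses a net $k/2$ per round. It therefore stops within $2M/k=O(N/t)$ rounds. The other resource bounds are immediate.

Call a set $F$ *good* if $\mathrm{cov}(F)\ge G/2$. Supersets of good sets are good. For every $E\subseteq\{e^*>0\}$,
$$r(E)\ \ge\ \sum_{x\in E}\min(ae^*,r)\ \ge\ G-\sum_{x\notin E}\min(ae^*,r_+).\tag{1}$$

**Survival in a ladder:** Suppose that $j^*$ arrives and its predecessor set $F_0$ is not good. Consider any later round in which this member is present, at position $u$. All members before it belong to $F_0$. So a point $x\notin E_u$ with $e^*(x)>0$ is of one of two kinds:

- It satisfies $e^*\le k^2e_j$ for some $j\in F_0$. Such points contribute at most $\mathrm{cov}(F_0)<G/2$ to the last sum in (1).
- It satisfies $e^*<e_j/k^2$ for some later member $j$. Such points contribute at most $k\cdot a/k^2\le\Lambda$.

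Hence $r(E_u)\ge G/2-\Lambda$. By Markov's inequality, its estimate is below $G/4$ with probability at most $1/249$.

The sets $E_1,\dots,E_k$ are disjoint, so the absolute values of the $k$ estimates have expected sum at most $\|r\|+k\xi\le k\Lambda$. More than $k/4$ of them reach $G/4$ with probability at most $16\Lambda/G\le0.016$. Thus, given the past, this member gains a credit with probability at least $0.97$. It is never removed with probability at least $0.96$.

**The outcome of Phase 1:** If $F_1$ is good with probability at least $1/2$, we are done, so assume otherwise. Let $X$ count the arrivals of $j^*$ that are never removed, and let $Y\ge X$ count all arrivals of $j^*$.

The total number of arrivals lies in $[N,2N]$, and each is independent of its predecessors. Therefore $\mathbf E X\ge0.48$. Since $Y$ is binomial with mean at most $2$, we have $\mathbf EX^2\le\mathbf EY^2\le6$. By Cauchy–Schwarz,
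$$\Pr[j^*\in V]\ge\frac{0.48^2}{6}>\frac1{30}.$$

**The outcome of Phase 2:** Condition on a set $V$ containing $j^*$, and consider one repetition. Imagine drawing one further index $j$ from the current weights. The $k+1$ sets on which one draw strictly exceeds all the others are disjoint. By symmetry,
$$\mathbf E\,\big|r(\{e_j>\max\nolimits_{l\in F'}e_l\})\big|\le\frac{\|r\|}{k+1}.$$
The weighted average of the absolute estimates therefore has expectation at most $\Lambda$. Except with probability $40\Lambda/G\le0.04$, the estimates that reach $G/4$ carry at most a tenth of the weight.

If $F'$ is not good, then (1) gives $r(\{e^*>\max_{l\in F'}e_l\})\ge G/2$. The estimate for $j^*$ then reaches $G/4$ except with probability $0.004$. So in each repetition,
$$\Pr[j^*\text{ is doubled}]\ge\Pr[F'\text{ is not good}]-0.044 .$$

The doubled indices always carry at most a tenth of the weight, so the final total weight is at most $t\cdot1.1^Z$. Consequently $j^*$ is doubled at most $\log_2t+Z\log_21.1\le0.24Z$ times. Averaging over the repetitions shows that $F_2$ is good with conditional probability greater than $1/2$. $\square$

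## 4 Proof of the main theorem

Let $k$ be a multiple of $4$, to be chosen of order $1/\eta$, and let $k\le t\le n$. Set
$$\gamma=\frac1{8k},\qquad L=\operatorname{arsinh}(2k^5),\qquad T=\lfloor16k^2(L+1)\rfloor+1 .$$
Given a *base* $B\in\mathcal H$, write
$$p=P-B,\qquad h_i=H_i-B,\qquad \hat h_i=|h_i|/\|h_i\|,$$
with the convention $0/0=0$. In Sections 4.1 and 4.2 we analyze the *ideal execution*, in which any incorrect answer of SEARCH is replaced by a correct one.

### 4.1 Fitting under an envelope

Fix $B$, a *scale* $\lambda>0$, and a function $w\ge0$ with $\|w\|\le1$. A state is a function $\theta:\Omega\to\mathbb R$, initially zero. It represents the correction
$$q=\lambda w\sinh\theta ,$$
and we maintain $\sum_xq(x)=0$. The *envelope* is $\nu=\lambda w\sinh L$.

**Steps:** A point is *blocked for $i$* if $\theta\ge L$ and $h_i>q$ there, or if $\theta\le-L$ and $h_i\le q$ there. Define
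$$g_i=\begin{cases}0&\text{at blocked points,}\\ \mathbf 1[h_i>q]-c_i&\text{elsewhere.}\end{cases}$$
A *step toward $i$* replaces $\theta$ by $\theta+\gamma g_i$. Here $c_i$ is the least number in $[0,1]$ for which the new correction sums to zero. It exists by continuity, since the new sum is nonnegative at $c_i=0$ and nonpositive at $c_i=1$.

Blocking ensures that $|\theta|\le L+\gamma$ at all times. Given $B,w,\lambda$, the sequence of step indices determines $\theta$, and only this sequence is stored.

**The part outside the envelope:** Put $\sigma=\mathbf 1[\theta\ge L]-\mathbf 1[\theta\le-L]$ and $r=\sigma\cdot(p-q)$. Define
$$e_{i,+}=\frac{(h_i-q)_+\mathbf 1[\sigma=1]}{\|h_i\|},\qquad e_{i,-}=\frac{(q-h_i)_+\mathbf 1[\sigma=-1]}{\|h_i\|},$$
$$G_{i,\pm}=\sum_{x:\,e_{i,\pm}(x)>0}\min(\|h_i\|\,e_{i,\pm},\ r).$$
Wherever $\sigma\ne0$ we have $\sigma q\ge\nu\ge0$. It follows that
$$e_{i,\pm}\le\hat h_i\qquad\text{and}\qquad r_+\le(|p|-\nu)_+ .\tag{2}$$

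---

**Algorithm 2: FIT$(B,w,\lambda)$.** Start with $\theta=0$.

1. If $T$ steps have been taken, return *overflow*.
2. If $\|q\|>2\lambda$, step toward the index of $B$ and go to line 1.
3. Run SEARCH on the $n$ values $\langle p-q,g_i\rangle$ with $\tau=\lambda/k$. If it returns $i$, step toward $i$ and go to line 1.
4. Run SEARCH on the $2n$ values $r(\{e_{i,\pm}>0\})$ with $\tau=5\lambda$. If it returns an index, return *overflow*. Otherwise return $\theta$.

---

**Lemma 4.1.** *In the ideal execution, $\|q\|\le3\lambda$ throughout, and overflow occurs only if $\|p\|>\lambda$. If FIT returns $\theta$, then every $i$ satisfies $G_{i,\pm}\le30\lambda$ and*
$$\|h_i-q\|\le\|h_i-p\|+\frac{12\lambda}k+2\max(G_{i,+},G_{i,-}).\tag{3}$$

*Proof.* **The norm of $q$:** A step toward the base has $h_i=0$. Where $w>0$, the functions $q$ and $\theta$ have the same sign, so after such a step $|\theta|$ is at most the larger of $\gamma$ and its old value.

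Let $\theta^\circ$ be the most recent state whose correction has norm at most $2\lambda$. All steps since then, except possibly the first, were toward the base. Hence $|\theta|\le|\theta^\circ|+\gamma$ wherever $w>0$. For $y\ge0$ we have $\sinh(y+\gamma)\le\sinh y+2\gamma(1+\sinh y)$. Thus $\|q\|\le2\lambda+6\gamma\lambda\le3\lambda$.

**Overflow:** Assume $\|p\|\le\lambda$. Then $\|r\|\le4\lambda$, so line 4 cannot cause overflow.

We claim that the direction $g$ of every step satisfies $\langle p-q,g\rangle\ge\lambda/k$. For line 3, this is the guarantee of SEARCH. For line 2, all blocked points have $q=0$, so $\langle-q,g\rangle=\|q\|/2>\lambda$. Also $|\langle p,g\rangle|\le\|p\|/2\le\lambda/2$, because $p$ sums to zero and $g$ takes values in an interval of length one. This proves the claim.

Consider the potential
$$\Psi(\theta)=\langle p,\theta\rangle-\lambda\langle w,\cosh\theta-1\rangle .$$
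It starts at zero and never exceeds $(L+1)\lambda$. By Taylor's theorem and the bound $\cosh y\le1+|\sinh y|$, each step increases it by at least
$$\gamma\langle p-q,g\rangle-\gamma^2(\lambda+\|q\|)\ \ge\ \frac{\gamma\lambda}k-4\gamma^2\lambda=\frac{\lambda}{16k^2}.$$
Hence fewer than $T$ steps occur.

**Accuracy:** When $\theta$ is returned, line 4 gives $G_{i,\pm}\le r(\{e_{i,\pm}>0\})<30\lambda$.

Fix $i$, put $c=c_i$, and let $\ell(y)=\max((1-c)y,-cy)$. If $f$ sums to zero, then $\sum_x\ell(f(x))=\|f\|/2$. We bound $\ell(h_i-q)-\ell(h_i-p)$ pointwise.

- At an unblocked point, $\ell(h_i-q)=g_i\cdot(h_i-q)$ and $\ell(h_i-p)\ge g_i\cdot(h_i-p)$. The difference is at most $g_i\cdot(p-q)$.
- At a blocked point with $\sigma=1$, it is at most $(1-c)[(h_i-q)-(h_i-p)_+]=(1-c)\min(h_i-q,r)$.
- At a blocked point with $\sigma=-1$, it is at most $c[(q-h_i)-(p-h_i)_+]=c\min(q-h_i,r)$. This is nonpositive when $q=h_i$.

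Summing gives
$$\tfrac12\|h_i-q\|-\tfrac12\|h_i-p\|\le\langle p-q,g_i\rangle+(1-c)G_{i,+}+cG_{i,-}.$$
Line 3 guarantees $\langle p-q,g_i\rangle<6\lambda/k$, which yields (3). $\square$

### 4.2 Growing the envelope

The next procedure uses COVER to make the last term of (3) small for $i=i^*$.

---

**Algorithm 3: REFINE$(B,\mu)$.** Set $\lambda=\mu$, let $\mathcal L$ be an empty list, and choose $U\in[k]$ uniformly. For $u=1,2,\dots$:

1. Let $w=\frac1{2k^2}\sum_{i\in\mathcal L}\hat h_i$, counting multiplicities.
2. Run FIT$(B,w,\lambda)$. After each overflow, double $\lambda$ and run it again.
3. If $u=U$, output $Q=(B+q)_+/\|(B+q)_+\|$.
4. Run COVER on the $2n$ functions $e_{i,\pm}$ and the residual $r$, with $\xi=\lambda/k$. For each pair $(i,\pm)$ that it returns, append $i$ to $\mathcal L$. Discard $\theta$.

---

The list never has more than $2k^2$ entries, so $\|w\|\le1$. Let $d=\|P-H^*\|$ and $A=21000$.

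**Lemma 4.2.** *In the ideal execution, the output of REFINE$(B,\mu)$ satisfies*
$$\mathbf E\,(\|Q-H^*\|-d)_+\le\frac Ak\,\big(\mu+\|P-B\|+d\big).$$

*Proof.* Let $D=\mu+\|p\|+d$ and $a=\|h_{i^*}\|\le D$. By Lemma 4.1, we always have $\lambda\le\max(\mu,2\|p\|)\le2D$ and $\|r\|\le\|p\|+3\lambda\le7D$. The quantity $\Lambda$ of Lemma 3.1 is therefore at most $10D/k$.

For the analysis, run all $k$ iterations in full and choose $U$ independently. Consider the covered mass
$$\Phi=\sum_x\min(\nu,|p|),\qquad\text{where}\quad \nu=\lambda w\sinh L=\lambda k^3\sum_{i\in\mathcal L}\hat h_i .$$
It never decreases, and it lies in $[0,D]$.

Let $G^{(u)}=\max(0,G_{i^*,+},G_{i^*,-})$ in iteration $u$, and suppose that $G^{(u)}\ge10^4D/k$. Since $G^{(u)}\le30\lambda$, we get $k\lambda\ge D\ge a$. By the first part of (2), appending the output $F$ of COVER raises $\nu$ by at least $k^2a\sum_{j\in F}e_j$. By the second part, it raises $\Phi$ by at least $\mathrm{cov}(F)$.

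Apply Lemma 3.1 to the pair $(i^*,\pm)$ that attains $G^{(u)}$. It shows that the conditional expected increase of $\Phi$ is at least $G^{(u)}/120$. Adding the iterations in which $G^{(u)}<10^4D/k$, we obtain
$$\sum_{u=1}^k\mathbf E\,G^{(u)}\le120D+10^4D .$$
Now (3), averaged over $U$, gives
$$\mathbf E\,(\|B+q-H^*\|-d)_+\le(24+2\cdot10120)\frac Dk\le\frac{AD}k .$$

Finally, $B+q$ sums to one. If its negative part has mass $m$, removing that part lowers the distance to $H^*$ by $m$. Normalizing then moves the function by $m$. So $\|Q-H^*\|\le\|B+q-H^*\|$. $\square$

### 4.3 Combining the pieces

*Proof of Theorem 1.* Let $k$ be the least multiple of $4$ with $k\ge200A/\eta$. Put $z=\lceil\log_2(\eta/\epsilon)\rceil$ and $\mu_j=2^{z-j}\epsilon/\eta$, so that $\mu_0\in[1,2)$.

Start with $B_0=H_1$. For $j=0,\dots,z$, compute $Q_j=\mathrm{REFINE}(B_j,\mu_j)$, and let $B_{j+1}$ be a hypothesis nearest to $Q_j$. The improper learner outputs the lift of $Q_z$, and the proper learner outputs $B_{z+1}$.

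Every scale used has the form $2^l\epsilon/\eta$ for an integer $l\ge0$. At this scale, run SEARCH with failure probability
$$\delta_l=\frac{2^{-l}}{400(k+1)(T+1)} .$$
Stop with an arbitrary output if a scale exceeds $4$. This never happens in the ideal execution.

**Correctness:** The scale with index $l$ occurs in at most $l+1$ calls to REFINE. Each of them makes at most $k+1$ calls to FIT at that scale, and FIT makes at most $T+1$ searches. The actual and ideal executions therefore differ with probability at most $\sum_{l\ge0}(l+1)2^{-l}/400=0.01$.

In the ideal execution, let $X_j=(\|Q_j-H^*\|-d)_+$ and $y_j=\mathbf E\|P-B_j\|$. The choice of $B_{j+1}$ gives $\|P-B_{j+1}\|\le3d+2X_j$. By Lemma 4.2 and $A/k\le1/10$,
$$y_{j+1}\le3d+\tfrac15(\mu_j+y_j+d).$$
Since $y_0\le2\le2\mu_0$, induction gives $y_j\le4d+2\mu_j$. Hence
$$\mathbf EX_z\le\frac Ak\Big(5d+\frac{3\epsilon}\eta\Big)\le\frac{\eta d+\epsilon}{40}.$$
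By Markov's inequality, $X_z\le(\eta d+\epsilon)/2$ with probability at least $0.95$.

Recall that $d\le2\,\mathsf{OPT}$. By Lemma 2.1, with probability at least $0.94$ the lift $Q'$ in the actual execution satisfies
$$\|Q'-H^*\|_{\mathrm{TV}}\le(1+\eta/2)\,\mathsf{OPT}+\epsilon/4 .$$
The triangle inequality gives the improper guarantee. The same lemma shows that $B_{z+1}$ is a hypothesis nearest to $Q'$. So $\|B_{z+1}-H^*\|_{\mathrm{TV}}\le2\|Q'-H^*\|_{\mathrm{TV}}$, which gives the proper guarantee.

**Memory:** The learner stores the base, the scale index, the list $\mathcal L$, at most $T$ step indices, and $O(t)$ further indices and counters. The assumptions give $k\le n$, so each of these integers fits in $O(1)$ words. The total is $O(k^2\log k+t)$ words.

Take $t=\lfloor c\,b/\log(n/\epsilon)\rfloor$ for a small constant $c$. If $C$ is large enough, then $k\le t\le n$ and the state fits in $b$ bits.

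**Sample complexity:** At scale index $l$, a round reads $O(4^{-l}/\epsilon^2)$ samples. There are $O((l+1)kT)$ searches at this scale, each taking $O((n/t+\log n+l)(\log k+l))$ rounds. The at most $(l+1)k$ calls to COVER fit within the same bound. Summing over $l$ gives
$$O\Big(kT\log k\cdot\frac{n/t+\log n}{\epsilon^2}\Big)$$
samples. Since $b\le n$, we have $\log n=O(n/t)$. Substituting $T=O(k^2\log k)$ and $k=\Theta(1/\eta)$ completes the proof. $\square$

## 5 Memory lower bound

*Proof of Theorem 2.* Let $m$ be the largest odd integer with $m\le1/(1000\eta^2)$. Then
$$m=\Theta(\eta^{-2}),\qquad \eta\le\frac1{20\sqrt m},\qquad \epsilon\le\frac1{1000m}.$$
We may assume $b\le m\log_2n$. Put $\beta=1/\lceil20\sqrt m\rceil$ and $\rho=\beta/3$.

**The construction:** The domain is $\{-1,1\}^n\times[N]$, with points $(y,v)$, where $N$ is a multiple of $1/\beta$. In this section, densities, integrals, and norms refer to the uniform probability measure. The notation $o(1)$ refers to $N\to\infty$ with $n,s,\eta,\epsilon$ fixed, and is uniform over learners. The hypotheses are
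$$H_i(y,v)=1+\rho y_i .$$

Choose a uniform $m$-element set $I\subseteq[n]$ and a uniform $i\in I$. Independently, choose a uniform set $S\subseteq[N]$ of size $\beta N$. Let $M_I(y)$ be the majority of the coordinates in $I$, and define
$$P(y,v)=H_i(y,v)+\tfrac13\,(M_I(y)-y_i)\,\mathbf 1[v\in S].$$
This is a probability density, and under it $v$ is uniform. The correlation of the majority with one of its inputs is
$$\kappa=\binom{m-1}{(m-1)/2}2^{-(m-1)}\ge\frac1{\sqrt{2m}} .$$
Thus $\|P-H_i\|=d:=\rho(1-\kappa)$. Give the learner the valid promise $\Gamma=d/2$.

**An accurate output is close to $H_i$:** For a density $Q$, put $\Delta=|Q-H_i|$. The function $|P-H_i|$ is at most $1$ and vanishes when $v\notin S$. Therefore, pointwise,
$$|P-Q|\ge\big||P-H_i|-\Delta\big|\ge|P-H_i|+\Delta-2\cdot\mathbf 1[v\in S]\min(1,\Delta).$$

For fixed $Q$ and $i$, the integral of $\mathbf 1[v\in S]\min(1,\Delta)$ has mean at most $\beta\|\Delta\|$ and variance at most $1/N$ over the choice of $S$. Once its coins are fixed, the learner has at most $2^b$ possible outputs. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all of them satisfy
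$$\|P-Q\|\ge d+(1-2\beta)\|Q-H_i\|-\epsilon .$$
A successful output has $\|P-Q\|\le(2+\eta)d+2\epsilon$. So with probability at least $0.9-o(1)$,
$$(1-2\beta)\|Q-H_i\|\le(1+\eta)d+3\epsilon.\tag{4}$$

**Each output is close to few hypotheses:** Let $g$ be $(Q-1)/\rho$ clipped to $[-1,1]$, and let $a_j=\int g\,y_j$. Then
$$\|Q-H_j\|\ge\rho\int|g-y_j|=\rho(1-a_j).$$
Define $J(Q)=\{j:a_j\ge\kappa/2\}$. Bessel's inequality gives $\sum_ja_j^2\le1$, so $|J(Q)|\le4/\kappa^2\le8m$.

If (4) holds and $i\notin J(Q)$, then dividing (4) by $\rho$ gives
$$\frac\kappa2\le2\beta+\eta+\frac{9\epsilon}\beta\le\frac{0.1+0.05+0.189}{\sqrt m}<\frac1{2\sqrt{2m}},$$
which contradicts the bound on $\kappa$. Hence $\Pr[i\in J(Q)]\ge0.9-o(1)$.

**The samples hide $i$:** With probability $1-o(1)$, the $s$ sampled values of $v$ are distinct. Their indicators of membership in $S$ are then within $o(1)$, in total variation, of independent Bernoulli$(\beta)$ variables. Averaging $P$ over such an indicator gives the density $1+\rho M_I$.

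The joint law of $I$, $i$, and the samples is therefore within $o(1)$ of its law in a second experiment, where the samples come from $1+\rho M_I$. In that experiment, $Q$ and $i$ are independent given $I$. For large $N$ we obtain $\mathbf E|I\cap J(Q)|\ge0.8m$, and hence
$$\Pr\big[|I\cap J(Q)|\ge m/2\big]\ge0.6 .$$

**Counting outputs:** A fixed set of size at most $8m$ contains at least half of $I$ with probability at most $2^m(8m/n)^{m/2}$. Fixing the coins and taking a union bound over the outputs gives
$$2^b\,(32m/n)^{m/2}\ge0.6 .$$
Since $n/(32m)\ge\eta^2n\ge n^{1/3}$, we conclude that $b\ge\frac m6\log_2n-1$. $\square$

## 6 A learner with optimal memory

We return to the finite domain $\Omega$ to prove Theorem 3. Let $\rho=\Gamma+\epsilon/2$.

**Embedding in a Hilbert space:** Work in $L^2(\Omega\times[0,1])$, with counting measure on $\Omega$ and Lebesgue measure on $[0,1]$. Let $A_i$ be the indicator of the region $\{(x,y):y\le H_i(x)\}$. Define
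$$\mathcal Z=\Big\{z:\ 0\le z\le1,\ \int z=1\Big\},\qquad d_i(z)=1-\langle z,A_i\rangle=\tfrac12\int|z-A_i|\quad(z\in\mathcal Z).$$

Each $z\in\mathcal Z$ satisfies $\|z-A_i\|_2^2\le2d_i(z)$. It also defines a distribution $Q_z(x)=\int_0^1z(x,y)\,dy$ with $\|Q_z-H_i\|_{\mathrm{TV}}\le d_i(z)$. Conversely, if $z$ is the indicator of the region under a distribution $R$, then $d_i(z)=\|R-H_i\|_{\mathrm{TV}}$.

**Chains:** Call a nonempty sequence $F=(i_1,\dots,i_l)$ *feasible* if some $z\in\mathcal Z$ has $d_i(z)\le\rho$ for all $i\in F$. Among these $z$, which form a closed convex set, let $z_F$ be the unique minimizer of
$$\phi(z)=\|z-A_{i_1}\|_2^2+d_{i_1}(z).$$
An index $i$ *violates* a feasible $F$ if $d_i(z_F)>(1+\eta)\rho$. By convention, the empty sequence is feasible and every index violates it. A *chain* is a sequence in which the prefix preceding each entry is feasible and is violated by that entry.

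**Lemma 6.1.** *Every chain has length at most $K=\lfloor96/\eta^2\rfloor+2$.*

*Proof.* Suppose that $i$ violates a nonempty $F$ and that $(F,i)$ is feasible. Put $z=z_F$, $z'=z_{(F,i)}$, and $\Delta=\|z'-z\|_2$. The point $z'$ satisfies the constraints of $F$, so strong convexity gives $\phi(z')-\phi(z)\ge\Delta^2$.

Both points lie within $\sqrt{2\rho}$ of $A_{i_1}$, so their squared distances to it differ by at most $2\sqrt{2\rho}\,\Delta$. Since $\phi(z')\ge\phi(z)$, it follows that
$$d_{i_1}(z)-d_{i_1}(z')\le2\sqrt{2\rho}\,\Delta .$$
Also $\|A_i-A_{i_1}\|_2\le2\sqrt{2\rho}$, because both lie within $\sqrt{2\rho}$ of $z'$. Therefore
$$\eta\rho<d_i(z)-d_i(z')=d_{i_1}(z)-d_{i_1}(z')+\langle z'-z,A_i-A_{i_1}\rangle\le4\sqrt{2\rho}\,\Delta .$$
Each such extension thus raises $\phi$ by at least $\eta^2\rho/32$. As $0\le\phi(z_F)\le3\rho$, a feasible chain has length at most $1+96/\eta^2$. Any chain becomes feasible when its last entry is removed. $\square$

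**Lemma 6.2.** *If $F$ is infeasible, there are functions $f_i:\Omega\to[0,1]$ for $i\in F$, not depending on $P$, such that $\max_{i\in F}\langle H_i-P,f_i\rangle\ge\rho$.*

*Proof.* By infeasibility, for every distribution $R$ there are $i\in F$ and $E\subseteq\Omega$ with $H_i(E)-R(E)>\rho$. The minimax theorem gives a distribution over pairs $(i,E)$ under which $\mathbf E[H_i(E)-R(E)]\ge\rho$ for every $R$. Take $f_i(x)=\Pr[x\in E\mid i]$, with $f_i=0$ if $i$ has probability zero. $\square$

*Proof of Theorem 3.* For a feasible chain $F$ and an integer $j\ge0$, the operation EXTEND$(F,j)$ appends to $F$ the least index greater than $j$ that violates $F$. If there is no such index, the learner halts and outputs the lift of $Q_{z_F}$ (or $H_1$, if $F$ is empty).

The learner begins with EXTEND$(\emptyset,0)$. It then repeats the following with its current chain $F=(i_1,\dots,i_l)$.

- If $F$ is feasible, it calls EXTEND$(F,0)$.
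- Otherwise, it estimates the values $\langle H_i-P,f_i\rangle$ of Lemma 6.2 one at a time, each with error less than $\epsilon/4$. For the entry $i_u$ with the largest estimate, it calls EXTEND$((i_1,\dots,i_{u-1}),\,i_u)$.

**Resources:** The chain increases lexicographically at every move, so there are at most $(n+1)^K$ moves. With $O(K\log n/\epsilon^2)$ fresh samples per estimate, all estimates are accurate with probability at least $0.9$. The total is $n^{O(1/\eta^2)}/\epsilon^2$ samples. The chain and a constant number of counters occupy $O(K\log n+\log(1/\epsilon))$ bits.

**Correctness:** Assume that all estimates are accurate. The entry $i_u$ selected above has true value greater than $\rho-\epsilon/2=\Gamma$. Since $\langle H^*-P,f\rangle\le\Gamma$ for every $f:\Omega\to[0,1]$, we have $i_u\ne i^*$.

The following invariant now holds by induction: whenever $i^*$ violates the prefix preceding an entry of the current chain, that entry is at most $i^*$. Indeed, suppose that EXTEND$(F',j)$ is called and that $i^*$ violates $F'$. Either $j=0$, or $j\le i^*$ by the invariant and $j\ne i^*$. In both cases $j<i^*$, so the call appends an index that is at most $i^*$.

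In particular, the learner can halt only at a chain $F'$ that $i^*$ does not violate. This chain is nonempty, and
$$\|Q_{z_{F'}}-H^*\|_{\mathrm{TV}}\le(1+\eta)\rho\le(1+\eta)\Gamma+\epsilon .$$
Lemma 2.1 and the triangle inequality bound the error of the output by $(2+\eta)\Gamma+\epsilon$. $\square$
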